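# Double descent survives cross-validation but not description length tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression with an oracle penalty has no peak in test error when the number of features $d$ crosses the sample size $n$. Dwivedi, Singh, Yu and Wainwright hypothesized that the same holds when the penalty is tuned from data, by cross-validation or by their minimum description length (MDL) criterion. We determine how far this is true in the Gaussian linear model. For isotropic features and $d/n\to1$, we compute the ratio of the expected test error of each rule to the optimum. For generalized cross-validation, the ratio tends to $3$ at $d=n-2$, is infinite at $d=n-1$, grows like $n^{1/4}$ at $d=n$, tends to $5/3$ at $d=n+1$, and tends to $1$ elsewhere. Leave-one-out tuning has infinite expected error exactly when $|d-n|\le1$, and it has the tail exponent of least squares at every problem size. MDL tuning has ratio tending to $1$ throughout, even when the noise variance is unknown. These peaks come from rare events, and a lower limit $n^{-3/2+\epsilon}$ on the penalty removes them. The exponent $3/2$ is sharp for generalized cross-validation. Finally, on a spike design, $k$-fold cross-validation reproduces the entire least squares peak with probability tending to one, while the error of MDL tuning stays bounded.

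## 1 Introduction

The test error of least squares diverges as the number of features $d$ approaches the sample size $n$, and then falls again. This pattern is called double descent. In isotropic linear models, ridge regression with the best deterministic penalty has no such peak (Hastie et al., 2022; Nakkiran et al., 2021). That penalty depends on unknown quantities, so in practice it is selected from the data.

Dwivedi et al. (2023) compared two ways of selecting it: cross-validation, and a description length criterion that they call Prac-MDL-COMP. Both gave U-shaped error curves in their simulations. They hypothesized (their Section 6.1) that tuned regularized estimators keep this shape, and that the peak reflects a poor choice of estimator. They also found a large gap between the two rules on real data with $d=n$. In their Table B1, both rules return a value on 20 data sets. MDL tuning is better on 17 of these, and on seven by more than a factor of two.

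Existing theory neither settles the hypothesis nor separates the two rules at $d=n$. The guarantees for cross-validation keep either $\lambda/n$ away from zero or the design away from the interpolation threshold. Small penalties at the threshold are exactly the case in which a peak could return.

**Our contributions:** We show that the hypothesis is false for the standard forms of cross-validation, and that MDL tuning does remove the peak.

Theorem 1 gives the first-order expected test error of four tuning rules for every $d$ with $d/n\to1$. Both leave-one-out and generalized cross-validation have a peak. For the latter, the peak has shoulders of heights $3$ and $5/3$, whatever the signal-to-noise ratio. Corollary 1 identifies how much of the search range must be cut off to remove it.

Theorem 2 separates the rules at every sample size. At $d=n\ge3$, leave-one-out tuning has infinite expected error, whereas MDL tuning is within a universal constant of the error of predicting zero. Theorem 3 gives an example in which $k$-fold cross-validation has a peak whose width is proportional to $n$, with probability tending to one.

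**Organization:** Section 2 defines the model and the tuning rules and recalls what is known. Section 3 states the results, and Section 4 discusses their consequences and related work. Appendix A collects preliminaries, and Appendix B contains the proofs.

## 2 Background on tuning ridge regression

### 2.1 Ridge estimators and test error

We observe $y=X\theta_\star+\sigma\varepsilon\in\mathbb R^n$. The rows of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. The numbers $r=\|\theta_\star\|$ and $\sigma$ are positive, and are held fixed in all limits. The ridge estimator and its test error are

$$
\hat\theta_\lambda=(X^\top X+\lambda I)^{-1}X^\top y,\qquad 
\mathcal E(\lambda)=\sigma^2+\|\Sigma^{1/2}(\hat\theta_\lambda-\theta_\star)\|^2 .
$$

Here $\hat\theta_0$ is the minimum-norm least squares estimator and $\hat\theta_\infty=0$.

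Dwivedi et al. keep the data fixed and vary the number of fitted features. Once the fitted features contain the support of $\theta_\star$, their protocol is an instance of this model, with the same $r$ and $\sigma$ for every $d$.

When $\Sigma=I$ and $d/n\to1$, the best penalty is $\lambda\sim n\sigma^2/r^2$ (Dicker, 2016; Dobriban and Wager, 2018). Its limiting test error is

$$
\mathcal E_\star=\tfrac12\Big(\sigma^2+\sqrt{\sigma^4+4\sigma^2r^2}\Big).
$$

### 2.2 Cross-validation and description length

Let $K=XX^\top$, $G=(K+\lambda I)^{-1}$ and $H=\lambda G$. The leave-one-out and generalized cross-validation criteria (Golub et al., 1979) are

$$
\mathrm{LOO}(\lambda)=\frac1n\sum_{p=1}^n\Big(\frac{(Gy)_p}{G_{pp}}\Big)^2,\qquad 
\mathrm{GCV}(\lambda)=\frac{n\|Gy\|^2}{(\operatorname{tr}G)^2}.
$$

The two description length criteria are

$$
\mathrm{MDL}(\lambda)=\frac{y^\top Hy}{\sigma^2}-\log\det H,\qquad 
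\mathrm{MDL}^\circ(\lambda)=\frac{y^\top Hy}{n(\det H)^{1/n}}.
$$

The first is $2n$ times the Prac-MDL-COMP objective. Minimizing the second amounts to minimizing the same codelength over both $\lambda$ and the noise variance, so it does not require $\sigma$. It is the generalized maximum likelihood criterion of Wahba (1985).

All criteria are extended to $\lambda=0$ and $\lambda=\infty$ by taking limits. Unless stated otherwise, $\hat\lambda$ is any measurable global minimizer over $[0,\infty]$.

**Known results:** Hastie et al. (2022) proved that leave-one-out tuning is asymptotically optimal when $\lambda/n$ ranges over a compact subset of $(0,\infty)$ containing the optimum. Patil et al. (2021) proved uniform consistency of LOO and GCV down to $\lambda=0$ when $d/n$ stays away from one. Misiakiewicz and Saeed (2024) gave non-asymptotic bounds for GCV that include $\lambda=0$ when the tail of the spectrum supplies its own regularization. These results hold almost surely or with high probability, and they do not cover $\lambda=o(n)$ at the threshold.

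## 3 Main results

### 3.1 Characterizing the test error at the interpolation threshold

**Theorem 1.** *Let $\Sigma=I$, $n\to\infty$ and $d/n\to1$. For each of the four rules, $\mathcal E(\hat\lambda)\to\mathcal E_\star$ in probability. The ratio $\mathbb E[\mathcal E(\hat\lambda)]/\mathcal E_\star$ equals $1+o(1)$ times the following entry.*

| $d-n$ | $\le-3$ | $-2$ | $-1$ | $0$ | $1$ | $\ge2$ |
|---|---|---|---|---|---|---|
| GCV | $1$ | $3$ | $\infty$ | $c_0(n\sigma^2/\mathcal E_\star)^{1/4}$ | $5/3$ | $1$ |
| LOO | $1$ | $1$ | $\infty$ | $\infty$ | $\infty$ | $1$ |
| $\mathrm{MDL}$, $\mathrm{MDL}^\circ$ | $1$ | $1$ | $1$ | $1$ | $1$ | $1$ |

*An entry $\infty$ means that the expectation is infinite for every $n\ge2$, and*

$$
c_0=\frac{2^{1/4}\,\Gamma(5/4)\,\Gamma(9/4)}{\sqrt\pi\,\Gamma(7/4)}\approx0.750 .
$$

The proof is in Appendix B.1. In particular, for large $n$, neither cross-validated curve is U-shaped in $d$.

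**Where the constants come from:** The value $3$ has a short informal explanation. When $d=n-2$, we have $\mathrm{GCV}(0)=n\sigma^2\chi_2^2/4$, and this variable is independent of $\hat\theta_0$. It falls below $\mathcal E_\star$ with probability about $2\mathcal E_\star/(n\sigma^2)$. GCV then prefers a negligible penalty, whose expected error is about $n\sigma^2$. The product adds $2\mathcal E_\star$ to the risk.

When $d\ge n$, two coincidences are needed. The smallest eigenvalue of $K$ must be $O(n^{-3/2})$, which has probability of order $n^{-(d-n+1)/4}$. The component of $y$ along its eigenvector must be $O(n^{-1/2})$. An error of order $n$ on this event contributes order $n^{1/4}$ at $d=n$, and order one at $d=n+1$. The proof computes these contributions exactly and shows that no other event matters.

The same analysis shows how much of the search range is responsible.

**Corollary 1.** *In the setting of Theorem 1, minimize the criteria over $[\lambda_n,\infty]$ for a deterministic sequence $\lambda_n$.*

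*(a) If $n^{-3/2+\epsilon}\le\lambda_n=o(n)$ for some $\epsilon>0$, every entry in the GCV and LOO rows becomes $1$.*

*(b) If $\lambda_n=o(n^{-3/2})$, the GCV entries at $d-n\in\{-2,0,1\}$ are unchanged.*

The proof is in Appendix B.2. Part (a) lowers the cutoff needed at the threshold from order $n$ to $n^{-3/2+\epsilon}$. Part (b) shows that the exponent cannot be improved for GCV.

### 3.2 A separation at every sample size

**Theorem 2.** *(a) Let $\Sigma=I$, and fix $n\ge2$ and $d\ge1$. For LOO tuning there are constants $c,C>0$, depending on $(n,d,r,\sigma)$, such that for all large $t$,*

$$
c\,t^{-(|d-n|+1)/2}\le\mathbb P\big(\mathcal E(\hat\lambda)>t\big)\le C\,t^{-(|d-n|+1)/2}.
$$

*The same holds for GCV tuning when $d<n$.*

*(b) Let $I\preceq\Sigma\preceq sI$ and $\min(n,d)\ge3$. For MDL tuning,*

$$
\mathbb E[\mathcal E(\hat\lambda)]\le C\,s\,(r^2+\sigma^2),
$$

*where $C$ is a universal constant.*

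The proof is in Appendix B.3. The exponent in part (a) is that of least squares. Leave-one-out tuning therefore has exactly as many finite moments as using no penalty at all. Part (b) holds uniformly in the dimension and the signal-to-noise ratio.

### 3.3 A wide peak for $k$-fold cross-validation

The peaks in Theorem 1 are narrow and come from rare events. With a fixed number of folds, cross-validation can fail on a typical data set.

Split the sample into $k\ge2$ folds whose sizes differ by at most one. Let $\mathrm{CV}_k(\lambda)$ be the mean squared error when each fold is predicted by the ridge fit on the other folds. The selected penalty is then used on the full sample.

**Theorem 3.** *Let $\Sigma=\operatorname{diag}(s,1,\dots,1)$ with $s>1$, and let $\theta_\star=re_1$. Fix $k$, let $d/n\to\gamma\in(0,\infty)$, and put $\bar\gamma=\gamma k/(k-1)$. Suppose that $\bar\gamma>1$ and*

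$$
\frac{\sigma^2}{r^2}<s(s-1)\Big(\frac{\bar\gamma-1}{s+\bar\gamma-1}\Big)^3. \tag{1}
$$

*Then $k$-fold cross-validation selects $\hat\lambda=0$ with probability tending to one. Its test error converges in probability to a limit that is at least $\sigma^2/|1-\gamma|$, and that is infinite when $\gamma=1$.*

The proof is in Appendix B.4. If (1) holds at $\gamma=1$, it holds for all $\gamma$ above some $\gamma_0<1$. For example, take five folds, $\sigma=r/100$, and the spike height $s=16$ used by Dwivedi et al. Then (1) holds for every $\gamma\ge0.9$, so cross-validated ridge regression follows least squares up the peak and down the other side. By Theorem 2(b), the expected error of MDL tuning stays bounded on the same problem.

## 4 Discussion

### 4.1 Consequences for double descent

Whether tuning removes double descent depends on the criterion. Near the threshold, the ratios that define LOO and GCV can be dominated by one or two eigenvectors of $K$. One or two coordinates of the noise then decide the outcome. The description length contains a log-determinant, to which every nonzero eigenvalue contributes, and this prevents the collapse.

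The empirical advantage of MDL tuning reported by Dwivedi et al. thus has a counterpart that is provably unbounded. Our results are also compatible with their U-shaped simulation curves, since the isotropic peak is carried by rare events and disappears under a small cutoff. We do not claim that MDL tuning is better on every problem. Wahba (1985) describes smoothing problems in which it is worse than GCV.

**Related work on cross-validation:** Wahba and Wang (1995) showed that GCV for splines can select a zero smoothing parameter with positive probability. Efron (2001) studied the greater variability of unbiased risk criteria relative to likelihood criteria. Stephenson et al. (2021) exhibited bad local minima of the leave-one-out loss, and Tew et al. (2023) reported empirical gains from Bayesian tuning. Zhu and Lu (2026) compared the tails of the risk for zero and fixed positive penalties. To our knowledge, the expected error of the cross-validated estimator at the threshold had not been determined.

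Consistency of Gaussian likelihood estimates of the signal and noise levels is known (Dicker and Erdogdu, 2016). For the MDL row of Theorem 1, our addition is the moment control over the full range of penalties.

Theorem 3 combines two known effects. The optimal penalty in an overparameterized model can be zero or negative (Kobak et al., 2020; Wu and Xu, 2020). Also, $k$-fold cross-validation tunes for the wrong aspect ratio (Liu and Dobriban, 2020). Together they produce an unbounded error after refitting.

### 4.2 Future directions

We have not determined the smallest cutoff that suffices for LOO, or the GCV profile when $\lambda_n$ is exactly of order $n^{-3/2}$. It is also open whether the constants $3$ and $5/3$ persist for anisotropic or non-Gaussian features. Our derivation of them uses exact Wishart identities.

## Appendix A. Preliminaries

We take $\Sigma=I$ except in the proofs of Theorems 2(b) and 3. Constants $c,C$ may change from line to line and may depend on $r$ and $\sigma$. The notation $\tilde O$ hides powers of $\log n$. An event is *negligible* if its probability decays faster than every power of $n$.

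### A.1 Spectral coordinates

Put $j=d-n$, $m=\min(n,d)$ and $\nu=\max(1,n-d)$. Let $0\le\ell_1\le\dots\le\ell_n$ be the eigenvalues of $K$, so that $\ell_1=\dots=\ell_\nu$. Let $U=(u_1,\dots,u_n)$ hold the eigenvectors, with signs and null space bases chosen at random, and set $z=U^\top y$. By rotation invariance,

$$
z_i=\sqrt{\ell_i}\,w_i+\sigma\xi_i, \tag{2}
$$

where $U,\ell,w,\xi$ are independent, $U$ is Haar distributed, and $\xi\sim\mathcal N(0,I_n)$. The $w_i$ attached to nonzero eigenvalues are coordinates of a uniform point on the sphere of radius $r$ in $\mathbb R^d$.

Define $b_i=1$ for $i\le\nu$, and $b_i=(\ell_1+\lambda)/(\ell_i+\lambda)$ for $i>\nu$. These weights lie in $[0,1]$ and are nonincreasing in $i$. We have

$$
\mathrm{GCV}(\lambda)=\frac{n\sum_ib_i^2z_i^2}{(\sum_ib_i)^2},\qquad
\mathrm{LOO}(\lambda)=\frac1n\sum_{p}\bigg(\frac{\sum_ib_iz_iU_{pi}}{\sum_ib_iU_{pi}^2}\bigg)^2, \tag{3}
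$$

and both criteria equal $\|y\|^2/n$ at $\lambda=\infty$. Moreover,

$$
\|\hat\theta_\lambda\|^2=\sum_{\ell_i>0}\frac{\ell_iz_i^2}{(\ell_i+\lambda)^2}\le\frac{\|y\|^2}{4\lambda}, \tag{4}
$$

and this norm is nonincreasing in $\lambda$. We will use the quantities

$$
Z=\sum_{i\le\nu}z_i^2,\qquad Q=\sum_{i>\nu}\frac{z_i^2}{\ell_i},\qquad A=\sum_{i>\nu}\frac{z_i^2}{\ell_i^2},\qquad B=\sum_{i>\nu}\frac1{\ell_i}.
$$

By Anderson's (1955) inequality, given $(\ell,w)$, a sum of the $z_i^2$ with nonnegative weights stochastically dominates the same sum of the $\sigma^2\xi_i^2$.

### A.2 Three facts about Wishart matrices

Let $W_{m,q}=YY^\top$, where $Y$ is an $m\times(m+q)$ standard Gaussian matrix.

**(W1)** If $\xi\sim\mathcal N(0,I_m)$ is independent of $W=W_{m,q}$, then

$$
\big(\xi^\top W^{-1}\xi,\ \xi^\top W^{-2}\xi\big)\overset{d}{=}\Big(\frac{\chi^2_m}{S},\ \frac{\chi^2_m}{S^2}\Big(1+\frac{\chi^2_{m-1}}{S'}\Big)\Big),
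$$

where $\chi^2_m$, $\chi^2_{m-1}$, $S\sim\chi^2_{q+1}$ and $S'\sim\chi^2_{q+2}$ are independent.

To see this, rotate $\xi$ to $\|\xi\|e_1$ and regress the first row of $Y$ on the other rows. Then $W^{-1}e_1=(1,-\beta)/S$, where $S$ is the residual sum of squares and $\beta$ is the coefficient vector. This gives the first component. Given the other rows, $\beta$ is independent of $S$ and is centered Gaussian with the inverse of their Gram matrix as covariance. The first identity, applied to $W_{m-1,q+1}$, then gives the law of $\|\beta\|^2$.

In particular, (2) and (4) give

$$
\|\hat\theta_\lambda\|\le\|\hat\theta_0\|\le r+\sigma\sqrt{Q_0},\qquad\text{where } Q_0\overset d=\chi^2_m/\chi^2_{|j|+1}. \tag{5}
$$

**(W2)** The ordered eigenvalues of $W_{m,q}$ have density (Muirhead, 1982, Section 3.2)

$$
\frac{\pi^{m/2}2^{-m(m+q)/2}}{\prod_{i=1}^m\Gamma(i/2)\Gamma((q+i)/2)}\prod_i\ell_i^{(q-1)/2}e^{-\ell_i/2}\prod_{i<i'}(\ell_{i'}-\ell_i).
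$$

Let $j\ge0$. We separate the smallest eigenvalue, a device used by Edelman (1988). The law of $(\ell_1,\dots,\ell_n)$ becomes

$$
\kappa\,\ell_1^{(j-1)/2}e^{-\ell_1/2}\prod_{i\ge2}\Big(1-\frac{\ell_1}{\ell_i}\Big)\mathbf 1\{\ell_1<\ell_2\}\;d\ell_1\;d\tilde{\mathbb P}(\ell_2,\dots,\ell_n), \tag{6}
$$

where $\tilde{\mathbb P}$ is the law of the spectrum of $W_{n-1,j+2}$. Dividing the normalizing constants and using the duplication formula gives

$$
\kappa=\frac{2^{(j-1)/2}\,\Gamma((d+1)/2)}{j!\,\Gamma(n/2)}\le\frac{(d+1)^{(j+1)/2}}{2\,j!}.
$$

For $j\in\{0,1\}$ we have $2\kappa\sim n^{(j+1)/2}$.

**(W3)** For $2\le i\le n/2$, the $i$-th smallest eigenvalue of $W_{n,0}$ lies in $[ci^2/n,\,Ci^2/n]$ with probability at least $1-Ce^{-ci^2}$, for universal constants. This is due to Szarek (1991); see also Wei (2016).

### A.3 Penalties of order $n$

The following lemma is standard. We include the short argument for completeness.

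**Lemma 1.** *Let $d/n\to1$ and $\delta>0$. In probability and uniformly in $a\in[\delta,\infty]$, the functions $\mathcal E(an)$, $\mathrm{GCV}(an)$ and $\mathrm{LOO}(an)$ converge to a common continuous limit $R(a)$. The functions $\mathrm{MDL}(an)/n$ and $\mathrm{MDL}^\circ(an)$ also converge uniformly to continuous limits. Each limit is uniquely minimized on $(0,\infty]$ at $a_\star=\sigma^2/r^2$. Moreover, $R(a_\star)=\mathcal E_\star$ and $R(0+)=\infty$.*

*Proof.* The empirical law of the $\ell_i/n$ converges to the Marchenko–Pastur law $\mu$ of ratio one. Put $h_a(x)=a/(x+a)$ and $h=\int h_a\,d\mu$. By (2) and the law of large numbers, for fixed $a$,

$$
\mathrm{GCV}(an)\to h^{-2}\int h_a^2\,(r^2x+\sigma^2)\,d\mu,\qquad 
\mathcal E(an)\to\sigma^2+\int h_a^2\,(r^2+\sigma^2x/a^2)\,d\mu .
$$

Concentration on the sphere gives $\max_p|H_{pp}-n^{-1}\operatorname{tr}H|\to0$, so LOO has the same limit as GCV.

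The Marchenko–Pastur equation is $h^2=a(1-h)$. Differentiating it gives $\int h_a^2\,d\mu=h/(2-h)$ and $\int xh_a^2\,d\mu=h^3/(2-h)$. Both limits therefore equal

$$
R(a)=\frac{r^2h^2+\sigma^2}{h(2-h)}=\mathcal E_\star+\frac{(r^2+\mathcal E_\star)(h-h_\star)^2}{h(2-h)},\qquad h_\star=\frac{\mathcal E_\star}{r^2+\mathcal E_\star}.
$$

The value $h=h_\star$ corresponds to $a=a_\star$.

Next let $\phi_a(x)=(1+x/a_\star)/(1+x/a)$. Up to an additive constant, $\mathrm{MDL}(an)/n$ tends to $\int(\phi_a-\log\phi_a)\,d\mu$. Up to a positive factor, $\mathrm{MDL}^\circ(an)$ tends to $\int\phi_a\,d\mu\cdot\exp(-\int\log\phi_a\,d\mu)$. Both are minimized only when $\phi_a\equiv1$.

Finally, on the event $\|K\|+\|y\|^2\le Cn$, all five functions are uniformly Lipschitz in $1/a\in[0,1/\delta]$. This makes the convergence uniform. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

The infinite entries follow from Theorem 2(a), whose proof does not use Theorem 1. We treat the remaining cross-validation entries first and the MDL entries afterwards. Write $\hat\theta=\hat\theta_{\hat\lambda}$.

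The argument rests on two lemmas, which are proved in Appendices B.1.6 and B.1.7. For a sufficiently large constant $C_0$, set

$$
J=\max(2|j|,\lceil\log^2n\rceil),\qquad\eta^2=\frac{C_0J^2}{n},\qquad\tau=\frac{C_0J^{5/2}}{n^{3/2}},\qquad M=2^{13}(r^2+\sigma^2).
$$

**Lemma 2.** *There are a constant $\delta\in(0,a_\star)$ and an event $\mathcal G$ with negligible complement on which the following hold. We have $\ell_n\le Cn$ and $\|y\|^2\le2(r^2+\sigma^2)n$. For both LOO and GCV tuning, $\mathrm{GCV}(\hat\lambda)\le M$, and*

$$
\hat\lambda<\delta n\quad\Longrightarrow\quad Z\le\eta^2\ \text{ and }\ \ell_1+\hat\lambda\le\tau .
$$

**Lemma 3.** *If $d\ge n\ge2$, then GCV tuning satisfies*

$$
T:=\frac{\ell_1z_1^2}{(\ell_1+\hat\lambda)^2}\le3Q+2z_1^2B .
$$

#### B.1.1 Reduction to a rare event

Define

$$
\mathcal A=\mathcal G\cap\{\hat\lambda<\delta n\},\qquad\mathcal C=\{Z\le\eta^2,\ \ell_1\le\tau\},\qquad D_n=\mathbb E\big[\|\hat\theta\|^2;\mathcal A\big].
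$$

Lemma 2 gives $\mathcal A\subseteq\mathcal C$. We first check that $\mathbb P(\mathcal C)\to0$.

- If $|j|\le\log^2n$, then $\mathbb P(\mathcal C)\le\mathbb P(|z_1|\le\eta)\le C\eta\to0$.
- If $j<-\log^2n$, then $Z\sim\sigma^2\chi^2_\nu$. Hence $\mathbb P(\mathcal C)\le(e\eta^2/(\nu\sigma^2))^{\nu/2}\le(C\nu/n)^{\nu/2}$.
- If $j>\log^2n$, then (6) gives $\mathbb P(\mathcal C)\le((d+1)\tau)^{(j+1)/2}/(j+1)!\le(C\sqrt{j/n})^{(j+1)/2}$.

In the last two cases $\mathcal C$ is negligible, because $j=o(n)$.

It follows that $\mathbb P(\hat\lambda\ge\delta n)\to1$, and Lemma 1 gives $\mathcal E(\hat\lambda)\to\mathcal E_\star$ in probability. By (4), the variables $\mathcal E(\hat\lambda)\mathbf 1\{\hat\lambda\ge\delta n\}$ are uniformly integrable, so their means tend to $\mathcal E_\star$.

For every finite entry of the table, $\mathbb E\|\hat\theta\|^{5/2}$ grows at most polynomially in $n$. When $|j|\ge2$, this follows from (5). For GCV with $j\in\{0,1\}$, Lemma 3 gives $\|\hat\theta\|^2\le6\|y\|^2B$. By (6), (W1) and Jensen's inequality,

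$$
\mathbb EB^{4/3}\le C\kappa\,\tilde{\mathbb E}B^{4/3}\le C\kappa n^{4/3},
$$

and Hölder's inequality gives the claim.

Negligible events therefore contribute $o(1)$ to the risk. Since $|\mathcal E(\hat\lambda)-\|\hat\theta\|^2|\le\sigma^2+r^2+2r\|\hat\theta\|$ and $\mathbb P(\mathcal A)\to0$, we obtain

$$
\mathbb E[\mathcal E(\hat\lambda)]=\mathcal E_\star+D_n+o(1+D_n). \tag{7}
$$

If $|j|>\log^2n$, then $\mathcal A$ is negligible and $D_n\to0$. From now on we assume $|j|\le\log^2n$, so that $\eta=\tilde O(n^{-1/2})$ and $\tau=\tilde O(n^{-3/2})$.

#### B.1.2 The cases $j\le-3$ and $j\ge2$

If $j\le-3$, then $Z$ is independent of $\hat\theta_0$. By (5),

$$
D_n\le\mathbb P(Z\le\eta^2)\,\mathbb E\|\hat\theta_0\|^2\le C\eta^3n\to0 .
$$

For $j=-2$ and $j\ge0$, we separate two *edge variables* from the remaining variables $\omega=((\ell_i,\xi_i)_{i>\nu},w)$. Note that $\omega$ determines $Q$, $A$ and $B$. The edge variables are $(z_1,z_2)$ if $j=-2$, and $(z_1,\ell_1)$ if $j\ge0$. On them we place the measure

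$$
d\Pi=\frac{dz_1\,dz_2}{2\pi\sigma^2}\quad(j=-2),\qquad 
d\Pi=\frac{\kappa\,\ell_1^{(j-1)/2}}{\sqrt{2\pi}\,\sigma}\,dz_1\,d\ell_1\quad(j\ge0).
$$

Let $\tilde{\mathbb P}$ be the law of $\omega$ under which $(\ell_i)_{i>\nu}$ is the spectrum of $W_{n-\nu,q}$, and $\xi$ and $w$ are independent with their original laws. Here $q=2$ if $j=-2$, and $q=j+2$ if $j\ge0$.

By (2) and (6), the joint law of the edge variables and $\omega$ is bounded above by $\Pi\otimes\tilde{\mathbb P}$. Since $q\ge2$, fact (W1) gives

$$
\tilde{\mathbb E}Q^{4/3}+\tilde{\mathbb E}B^{4/3}\le Cn^{4/3}. \tag{8}
$$

If $j\ge2$, then $\Pi(\mathcal C)\le C\eta((d+1)\tau)^{3/2}=\tilde O(n^{-5/4})$. As $\|\hat\theta\|^2\le z_1^2/\ell_1+Q$, it follows that

$$
D_n\le\Pi(\mathcal C)\,(3\eta^2/\tau+Cn)=\tilde O(n^{-1/4}).
$$

This proves the first and last columns for both cross-validation rules.

#### B.1.3 GCV with $j\in\{-2,0,1\}$

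Put $\Delta_n=n^{1/4}$ if $j=0$, and $\Delta_n=1$ otherwise. In all three cases, $\Pi(\mathcal C)=\tilde O(\Delta_n/n)$.

**Discarding small terms:** Let $\mathcal T=\{B\le n^{5/4}\}$. By (8), $\tilde{\mathbb P}(\mathcal T^c)\le Cn^{-1/4}$. Hölder's inequality then gives

$$
\mathbb E[Q;\mathcal C\cap\mathcal T^c]\le C\,\Pi(\mathcal C)\,n^{15/16}=o(\Delta_n). \tag{9}
$$

For $j\ge0$, Lemma 3 and the bound $T\le z_1^2/\ell_1$ show that $T\le(\eta^2/\ell_1)^{1/4}(3Q+2B)^{3/4}$ on $\mathcal C$. Hence

$$
\mathbb E[T;\mathcal C]\le C\,\Pi(\mathcal C)\,(\eta^2/\tau)^{1/4}n^{3/4}=\tilde O(\Delta_nn^{-1/8}).
$$

On $\mathcal T$ we have $\tau B=o(1)$. If also $\ell_1+\lambda\le\tau$, then $\sum_{i>\nu}b_i\le\tau B$, and $\lambda/\ell_i\le\tau B$ for every $i>\nu$. Thus, uniformly,

$$
\mathrm{GCV}(\lambda)=(1+o(1))\frac n{\nu^2}\big(Z+(\ell_1+\lambda)^2A\big),\qquad 
\sum_{i>\nu}\frac{\ell_iz_i^2}{(\ell_i+\lambda)^2}=(1+o(1))Q. \tag{10}
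$$

These estimates give

$$
D_n=(1+o(1))\,\mathbb E[Q;\mathcal A\cap\mathcal T]+o(\Delta_n).
$$

**Identifying the event:** Set $F=n\nu^{-2}(Z+\ell_1^2A)$. Let $V=V(\omega)$ be the minimum of GCV over $[\delta n,\infty]$, computed with the edge variables set to zero and truncated at $M$. The proof of Lemma 1 applies under $\tilde{\mathbb P}$, so $V\to\mathcal E_\star$ in $\tilde{\mathbb P}$-probability.

On $\mathcal G\cap\mathcal C$, we have $H\succeq cI$ for $\lambda\ge\delta n$. Restoring the edge variables changes $n^{-1}\|Hy\|^2$ and $n^{-1}\operatorname{tr}H$ by $O(1/n)$. The actual minimum over $[\delta n,\infty]$ is therefore $V+o(1)$. By (10) and Lemma 2, there is a deterministic sequence $\epsilon_n\to0$ such that, within $\mathcal G\cap\mathcal C\cap\mathcal T$,

$$
\{F\le V-\epsilon_n\}\subseteq\mathcal A\subseteq\{F\le V+\epsilon_n\}.
$$

On $\mathcal C\cap\mathcal T$, the true law is at least $(1-o(1))\,\Pi\otimes\tilde{\mathbb P}$. Indeed, the factors dropped from (6) have product at least $1-\tau/2-\tau B$. The Gaussian densities of the edge coordinates are evaluated within $\eta+r\sqrt\tau$ of their modes.

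Let $\mathcal T'=\mathcal T\cap\{A\ge n^2/J\}$. On $\mathcal T'$ and for large $n$, the inequality $F\le M$ implies $Z\le\eta^2$ and $\ell_1\le\tau/2$. Also, $\mathbb E[Q;\mathcal G^c]=o(1)$ by the polynomial moment bounds of Appendix B.1.1. We conclude that

$$
(1-o(1))\,\tilde{\mathbb E}\big[Q\,\Pi(F\le V-\epsilon_n);\mathcal T'\big]-o(1)\ \le\ \mathbb E[Q;\mathcal A\cap\mathcal T]\ \le\ \tilde{\mathbb E}\big[Q\,\Pi(F\le V+\epsilon_n)\big]. \tag{11}
$$

**Evaluating the integrals:** Replacing $z_i$ by $\sigma\xi_i$ changes $\sqrt Q$ by at most $r$, and $\sqrt A$ by at most $r\sqrt B$. By (W1) and (8), under $\tilde{\mathbb P}$,

$$
\Big(\frac Qn,\ \frac A{n^2}\Big)\ \Longrightarrow\ \Big(\frac{\sigma^2}S,\ \frac{\sigma^2}{S^2S'}\Big),\qquad S\sim\chi^2_{q+1},\quad S'\sim\chi^2_{q+2}.
$$

In particular, $\tilde{\mathbb P}(\mathcal T')\to1$. The variable $Q/n$ is bounded in $L^{4/3}$. By Anderson's inequality and (W1), each fixed moment of $n^2/A$ is bounded for large $n$. These bounds give the uniform integrability needed to pass to the limit in (11).

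For $j=-2$, we have $\Pi(F\le x)=2x/(n\sigma^2)$ and $\mathbb E[1/\chi^2_3]=1$. Hence $D_n\to2\mathcal E_\star$.

For $j\in\{0,1\}$, integrating first in $\ell_1$ and then in $z_1$ gives

$$
\Pi(F\le x)=\frac{2\kappa\,\mathrm{Beta}(\frac12,\frac{j+5}4)}{(j+1)\sqrt{2\pi}\,\sigma}\Big(\frac xn\Big)^{(j+3)/4}A^{-(j+1)/4}.
$$

Since $2\kappa\sim n^{(j+1)/2}$ and $q=j+2$, we obtain

$$
D_n\sim(n\sigma^2)^{(1-j)/4}\,\mathcal E_\star^{(j+3)/4}\;\frac{\mathrm{Beta}(\frac12,\frac{j+5}4)}{(j+1)\sqrt{2\pi}}\;\mathbb E\big[(\chi^2_{j+3})^{(j-1)/2}\big]\;\mathbb E\big[(\chi^2_{j+4})^{(j+1)/4}\big].
$$

For $j=1$, the numerical factor is

$$
\frac{\pi/2}{2\sqrt{2\pi}}\cdot1\cdot\frac{8\sqrt2}{3\sqrt\pi}=\frac23 .
$$

For $j=0$, it is

$$
\frac{\Gamma(5/4)}{\sqrt2\,\Gamma(7/4)}\cdot\sqrt{\frac2\pi}\cdot2^{1/4}\Gamma(9/4)=c_0 .
$$

Substituting into (7) completes the GCV row.

#### B.1.4 LOO with $j=-2$

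Condition on $(\ell,z)$ with $\mathcal T$ holding. Rotate $u_1,u_2$ within their span so that $z_1=\sqrt Z$ and $z_2=0$. Put $f=A^{-1/2}\sum_{i\ge3}z_iu_i/\ell_i$. Then $(u_1,u_2,f)$ is a uniformly random orthonormal triple. For $\lambda\le\tau$, the vector $v_\lambda=\sum_ib_iz_iu_i$ of numerators in (3) satisfies

$$
\big\|v_\lambda-\sqrt Z\,u_1-\lambda\sqrt A\,f\big\|\le\tau B\,\lambda\sqrt A .
$$

After multiplication by $n$, the $p$-th denominator in (3) is at most $nU_{p1}^2+nU_{p2}^2+\zeta_p$, where $\zeta_p=n\tau\sum_{i\ge3}U_{pi}^2/\ell_i$. The average of the $\zeta_p$ is $\tau B=o(1)$. Fix $\epsilon>0$ and define

$$
\Omega=\operatorname{diag}\bigg(\frac{\mathbf 1\{\zeta_p\le\epsilon\}}{(nU_{p1}^2+nU_{p2}^2+\epsilon)^2}\bigg).
$$

Then $\mathrm{LOO}(\lambda)\ge n\,v_\lambda^\top\Omega v_\lambda$ and $\|\Omega\|\le\epsilon^{-2}$.

The empirical law of $\sqrt n\,(U_{p1},U_{p2},f_p)$ converges in probability, together with its fourth moments, to that of a standard normal vector $(g_1,g_2,g_3)$. The indicator removes only $o(n)$ indices, which has no limiting effect by the Cauchy–Schwarz inequality. So the matrix of the quadratic form $\Omega$ on the pair $(u_1,f)$ converges to

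$$
\operatorname{diag}\Big(\mathbb E\frac{g_1^2}{(g_1^2+g_2^2+\epsilon)^2},\ \ \mathbb E\frac1{(g_1^2+g_2^2+\epsilon)^2}\Big).
$$

Let $\Lambda(\epsilon)$ be the smaller entry. Since $\mathbb E[1/\chi_2^2]=\infty$, we have $\Lambda(\epsilon)\to\infty$ as $\epsilon\to0$.

Here $F=nZ/4$. Thus, with conditional probability $1-o(1)$ uniformly on $\mathcal T$, we have $\mathrm{LOO}(\lambda)\ge\Lambda(\epsilon)F$ for all $\lambda\le\tau$. On $\mathcal A\cap\mathcal T$, we know that $\mathrm{LOO}(\hat\lambda)\le M$, and Lemma 2 and (10) give $F\le2M$. Using $\|\hat\theta\|^2\le Q$ and (9),

$$
D_n\le o(1)+\tilde{\mathbb E}Q\cdot\Big(\Pi\big(F\le M/\Lambda(\epsilon)\big)+o(1)\,\Pi(F\le2M)\Big)\le\frac C{\Lambda(\epsilon)}+o(1).
$$

Letting $\epsilon\to0$ gives $D_n\to0$, which completes the LOO row.

#### B.1.5 The description length rules

We claim that $\|\hat\theta\|^2$ is bounded in $L^{5/4}$ for both rules, and first show that this suffices.

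On $\{\hat\lambda\le\delta n\}$ we have $\|\hat\theta\|\ge\|\hat\theta_{\delta n}\|$. Since $R(0+)=\infty$, the claim implies that $\limsup_n\mathbb P(\hat\lambda\le\delta n)\to0$ as $\delta\to0$. Lemma 1 then gives $\hat\lambda/n\to a_\star$ and $\mathcal E(\hat\lambda)\to\mathcal E_\star$ in probability. The claim also gives uniform integrability, so the means converge.

For MDL, the claim is inequality (13) below. For $\mathrm{MDL}^\circ$, we may assume $\hat\lambda<\infty$. Put $P=y^\top(K+\hat\lambda I)^{-1}y$, so that $\|\hat\theta\|^2\le P$. Comparison with $\lambda=\infty$ gives

$$
P\det(K+\hat\lambda I)^{1/n}\le\|y\|^2 .
$$

Let $W$ be the $m\times m$ Gram matrix of $X$. If $d\ge n$, it follows that $P\le\|y\|^2(\det W)^{-1/m}$. If $d<n$, then $\hat\lambda\ge Z/P$ and $\det(K+\hat\lambda I)\ge\hat\lambda^\nu\det W$. Therefore

$$
P\le\|y\|^2(\det W)^{-1/m}\,(\|y\|^2/Z)^{\nu/d}.
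$$

Each fixed moment of $\|y\|^2/n$ is bounded. The same holds for $(\|y\|^2/Z)^{\nu/d}$ when $n$ is large. This follows from Jensen's inequality, the bound $\mathbb E(\chi^2_\nu)^{-\nu/4}\le(C/\nu)^{\nu/4}$, and the limit $(Cn/\nu)^{\nu/d}\to1$. By (12) below, $n(\det W)^{-1/m}$ is bounded in $L^{4/3}$. Hölder's inequality proves the claim.

#### B.1.6 Proof of Lemma 2

Let $\mathcal G$ be the event on which the following three statements hold:

1. $ci^2/n\le\ell_i\le Ci^2/n$ for all $J\le i\le n$.
2. $\sum_{i'\le i}z_{i'}^2\ge\sigma^2i/2$ for all $J\le i\le n$, and $\|y\|^2\le2(r^2+\sigma^2)n$.
3. $\mathrm{LOO}(\lambda)\ge2^{-12}\,\mathrm{GCV}(\lambda)$ for all $\lambda\in[0,\infty]$.

**The complement is negligible:** The matrix $K$ differs from a copy of $W_{n,0}$ by a matrix of rank $|j|\le J/2$. For $i\le n/3$, statement 1 follows from (W3) and interlacing. For larger $i$, it follows from monotonicity and the bound $\|X\|\le3\sqrt n$, which fails with exponentially small probability. Statement 2 follows from Anderson's inequality and chi-square tail bounds.

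For statement 3, let $\psi(v)$ be the smallest norm of a restriction of $v$ to at least $n/2$ coordinates. This function is 1-Lipschitz. With probability $1-Ce^{-cn}$, a standard Gaussian vector has norm at most $2\sqrt n$ and has at least $3n/4$ coordinates exceeding $1/4$ in absolute value. So a uniform unit vector satisfies $\psi\ge1/16$ with that probability.

Let $x(\lambda)$ be the unit vector proportional to $(b_iz_i)_i$. Each coordinate has constant sign, and its square is a rational function of $\lambda$ of degree at most $2n$. Each coordinate thus has at most $4n$ intervals of monotonicity, and the curve has length at most $4n^2$. The curve is independent of $U$. A union bound over a $1/32$-net gives $\psi(Ux(\lambda))\ge1/32$ for all $\lambda$, outside a negligible event.

The $n$ denominators in the formula (3) for LOO sum to $\sum_ib_i$. At least half of them are therefore at most $2\sum_ib_i/n$. Keeping only these terms proves statement 3.

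**The implication:** Comparison with $\lambda=\infty$, together with statements 2 and 3, gives $\mathrm{GCV}(\hat\lambda)\le M$ for both rules. Suppose that $\hat\lambda<\delta n$ with $\delta<1$, and set $i_0=\max(J,\lceil(n\hat\lambda)^{1/2}\rceil)$. Statement 1 gives $\ell_{i_0}+\hat\lambda\le Ci_0^2/n$. At $\lambda=\hat\lambda$ we then have

$$
\sum_ib_i\le i_0+\sum_{i>i_0}\frac{Ci_0^2}{i^2}\le Ci_0 .
$$

By statement 2 and (3),

$$
\tfrac12\sigma^2i_0\,b_{i_0}^2\le\sum_ib_i^2z_i^2\le\frac Mn\Big(\sum_ib_i\Big)^2\le\frac{Ci_0^2}n .
$$

It follows that

$$
Z\le Ci_0^2/n\qquad\text{and}\qquad\ell_1+\hat\lambda=b_{i_0}(\ell_{i_0}+\hat\lambda)\le Ci_0^{5/2}n^{-3/2}.
$$

If $i_0>J$, then $\hat\lambda\ge i_0^2/(4n)$. The last display then forces $i_0\ge cn$, and hence $\hat\lambda\ge c'n$, with $c'$ independent of $\delta$. This is impossible once $\delta<c'$. So $i_0=J$, which gives the lemma. ∎

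#### B.1.7 Proof of Lemma 3

We may assume $\hat\lambda<\infty$. Put $g_i=1/(\ell_i+\hat\lambda)$, so that $T\le g_1z_1^2$. If $g_1<2g_2$, then $T\le2z_1^2B$. Suppose instead that $g_1\ge2g_2$, and set $\bar g=\sum_ig_i^2/\sum_ig_i$.

The right derivative of $\log\mathrm{GCV}$ at $\hat\lambda$ is nonnegative. This is equivalent to $\sum_ig_i^2z_i^2(g_i-\bar g)\le0$. Hence

$$
g_1^2z_1^2(g_1-\bar g)\le\bar g\sum_{i\ge2}g_i^2z_i^2\le g_1g_2Q .
$$

On the other hand,

$$
g_1-\bar g=\frac{\sum_{i\ge2}g_i(g_1-g_i)}{\sum_ig_i}\ge\frac{g_1}2\cdot\frac{g_2}{g_1+g_2}\ge\frac{g_2}3 .
$$

Thus $g_1z_1^2\le3Q$. This proves the lemma and completes the proof of Theorem 1. ∎

### B.2 Proof of Corollary 1

Lemma 2 uses only the comparison with $\lambda=\infty$, and Lemma 3 uses only a right derivative. Both remain valid on $[\lambda_n,\infty]$.

**Part (a):** The event $\mathcal A$ is negligible when $|j|>\log^2n$. Otherwise it is empty for large $n$, because $\tau<\lambda_n$. Inequality (4) supplies polynomial moment bounds for every $j$. So (7) holds with $D_n\to0$.

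**Part (b):** The upper bound in (11) is unchanged. For the lower bound, evaluate GCV at $\lambda_n$ instead of zero, and add the condition $n\lambda_n^2A\le n^{3/2}\lambda_n$ to $\mathcal T'$. This condition has $\tilde{\mathbb P}$-probability tending to one, since $A/n^2$ is tight and $n^{3/2}\lambda_n\to0$. On $\mathcal T'\cap\{F\le M\}$ we have $\ell_1+\lambda_n\le\tau$, and (10) gives $\mathrm{GCV}(\lambda_n)=F+o(1)$. Thus (11) holds with a larger sequence $\epsilon_n\to0$, and the limits are the same. ∎

### B.3 Proof of Theorem 2

The upper bound in part (a) follows from (5). For the lower bound, it suffices to bound the tail of $\|\hat\theta\|^2$ from below.

#### B.3.1 Proof of part (a) for $d<n$

The LOO denominators in (3) are at most one, and $\sum_ib_i\le n$. Both criteria are therefore at least $n^{-1}\sum_ib_i^2z_i^2$. For $\lambda\ge\ell_{\nu+1}$, this is at least $z_{\nu+1}^2/(4n)$.

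Put $\epsilon=\min_p\sum_{i\le\nu}U_{pi}^2$, which is almost surely positive. At $\lambda=0$, both criteria are at most $Z/(n\epsilon^2)$. Consider the event

$$
\{|z_{\nu+1}|\ge\sigma,\ \ Z<\sigma^2\epsilon^2/4\}.
$$

By (2), its conditional probability given $\ell$ is bounded below by a positive constant. On this event $\hat\lambda<\ell_{\nu+1}$, so $\|\hat\theta\|^2\ge\sigma^2/(4\ell_{\nu+1})$. The density in (W2) gives $\mathbb P(\ell_{\nu+1}\le x)\ge cx^{(\nu+1)/2}$ for small $x$, which proves the bound.

#### B.3.2 Proof of part (a) for $d\ge n$

We find a singular design near which zero is the unique minimizer of LOO.

Choose $U$ whose first column has nonzero entries that are not all equal in absolute value. Fix $0=\ell_1<\ell_2<\dots<\ell_n$. Near these values, formula (3) is continuous in $(U,\ell,z,\lambda)$ for $\ell_1\ge0$ and $\lambda\in[0,\infty]$. It is smooth for finite $\lambda$.

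As $z_2,\dots,z_n$ vary, the vector $v=\sum_{i\ge2}z_iu_i/\ell_i$ ranges over $u_1^\perp$. The vector $(U_{p1}^{-3})_p$ is not parallel to $u_1$. So we can fix $z_2,\dots,z_n$ with $\sum_pv_p/U_{p1}^3>0$.

At $z_1=0$ we have

$$
\mathrm{LOO}(0)=0,\qquad\mathrm{LOO}''(0)=\frac2n\sum_p\frac{v_p^2}{U_{p1}^4}>0,\qquad\mathrm{LOO}>0\ \text{ on }(0,\infty].
$$

By compactness, there is a $\lambda_0>0$ with the following property for all nearby $(U,\ell,z)$: LOO is convex on $[0,\lambda_0]$, and it exceeds $\mathrm{LOO}(0)$ on $[\lambda_0,\infty]$.

Now move $z_1$ to a small positive value. Differentiating (3) gives

$$
\mathrm{LOO}'(0)=\frac{2z_1}n\sum_p\frac{v_p}{U_{p1}^3}+O(z_1^2)>0 .
$$

This strict inequality persists in a neighborhood. Hence there are a bounded open set $\mathcal O$ of values of $(U,\ell_2,\dots,\ell_n,z)$ and a number $x_0>0$ such that $\hat\lambda=0$ and $z_1\ge c$ on $\mathcal O\cap\{\ell_1\le x_0\}$.

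By (2) and (6), the event $\mathcal O\cap\{\ell_1\le x\}$ has probability at least $cx^{(j+1)/2}$ for small $x$. On it, $\|\hat\theta\|^2\ge z_1^2/\ell_1\ge c/x$. This proves part (a).

#### B.3.3 Proof of part (b)

Constants in this proof are universal. Let $\rho_1,\dots,\rho_m$ be the nonzero eigenvalues of $K$. Then

$$
\mathrm{MDL}(\lambda)=\sigma^{-2}\min_\theta\big(\|y-X\theta\|^2+\lambda\|\theta\|^2\big)+\sum_{i=1}^m\log(1+\rho_i/\lambda).
$$

The criterion is infinite at zero, and $\hat\theta=0$ if $\hat\lambda=\infty$. At an interior minimizer, stationarity gives

$$
\|\hat\theta\|^2=\sigma^2\sum_i\frac{\rho_i}{\hat\lambda(\hat\lambda+\rho_i)}\le\frac{m\sigma^2}{\hat\lambda}.
$$

Let $P_X$ be the projection onto the range of $X$, and put $\lambda_0=m\sigma^2/r^2$. Taking $\theta=\theta_\star$ in the criterion at $\lambda_0$ yields

$$
\|(I-P_X)\varepsilon\|^2+\sum_i\log\frac{\rho_i}{\hat\lambda}\le\mathrm{MDL}(\hat\lambda)\le\|\varepsilon\|^2+m+\sum_i\log\Big(1+\frac{\rho_i}{\lambda_0}\Big).
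$$

Combining the last two displays,

$$
\|\hat\theta\|^2\le e^{1+\|P_X\varepsilon\|^2/m}\prod_{i=1}^m\Big(r^2+\frac{m\sigma^2}{\rho_i}\Big)^{1/m}.
$$

The variable $\|P_X\varepsilon\|^2$ is $\chi^2_m$ and is independent of $X$. For $m\ge3$, we have $\mathbb Ee^{5\chi^2_m/(4m)}=(1-5/(2m))^{-m/2}\le6^{3/2}$.

Since $\Sigma\succeq I$, the ordered $\rho_i$ dominate the eigenvalues of a matrix $W=W_{m,|j|}$. By the arithmetic–geometric mean inequality, the product is at most

$$
\big(r^2\operatorname{tr}W/m+m\sigma^2\big)(\det W)^{-1/m}.
$$

Put $N=\max(n,d)$. The determinant of $W$ is a product of independent $\chi^2_i$ variables with $N-m<i\le N$. We have $\mathbb E(\chi^2_i)^{-4/9}\le Ci^{-4/9}$ for every $i\ge1$, and $4/(3m)\le4/9$. Jensen's inequality therefore gives

$$
\big\|(\det W)^{-1/m}\big\|_{L^{4/3}}\le C\prod_{i=N-m+1}^Ni^{-1/m}\le C\,(N!)^{-1/N}\le\frac{Ce}N . \tag{12}
$$

Also $\|\operatorname{tr}W/m\|_{L^{20}}\le CN$. By independence and Hölder's inequality,

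$$
\big\|\,\|\hat\theta\|^2\,\big\|_{L^{5/4}}\le C(r^2+\sigma^2). \tag{13}
$$

Part (b) follows, because $\mathcal E(\hat\lambda)\le\sigma^2+2s(r^2+\|\hat\theta\|^2)$. ∎

### B.4 Proof of Theorem 3

**The limiting criterion:** Fix one fold, and write its training design as $[\sqrt s\,u,\ Y]$, where $u$ and $Y$ are standard Gaussian. Its aspect ratio tends to $\bar\gamma>1$. Put $\lambda=an(k-1)/k$ and $G_0=(YY^\top+\lambda I)^{-1}$.

For $a\ge0$, let $t\ge\bar\gamma-1$ solve $a=t-\bar\gamma t/(1+t)$. The function $t(a)$ is smooth and has positive derivative on $[0,\infty)$. With probability tending to one, $YY^\top\succeq cnI$. The Marchenko–Pastur law gives, in probability,

$$
\operatorname{tr}G_0\to\frac1t,\qquad1+\operatorname{tr}(YY^\top G_0^2)\to\Big(1-\frac{\bar\gamma}{(1+t)^2}\Big)^{-1}.
$$

The ridge fit on this training set has first coordinate $\hat\theta_1=\sqrt s\,u^\top\alpha$ and remaining coordinates $Y^\top\alpha$, where

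$$
\alpha=G_0\big(\sqrt s\,(r-\hat\theta_1)u+\sigma\varepsilon\big).
$$

Here $\varepsilon$ is the training noise. Both $u$ and $\varepsilon$ are independent of $Y$, and $\|G_0\|=O(1/n)$, so the quadratic forms in them concentrate. We get $r-\hat\theta_1\to rt/(s+t)$. The test error $\sigma^2+s(r-\hat\theta_1)^2+\|Y^\top\alpha\|^2$ then tends to

$$
R_k(a)=\frac{\sigma^2+\beta}{1-\bar\gamma/(1+t)^2},\qquad\beta=\frac{sr^2t^2}{(s+t)^2}. \tag{14}
$$

Given the training set, the validation residuals are independent centered normal variables whose variance is the test error. So $\mathrm{CV}_k\to R_k(a)$ in probability for each $a\ge0$.

**The limit is increasing:** Since $\bar\gamma\le1+t$,

$$
\frac{d\log R_k}{dt}=\frac\beta{\sigma^2+\beta}\cdot\frac{2s}{t(s+t)}-\frac{2\bar\gamma}{(1+t)((1+t)^2-\bar\gamma)}\ \ge\ \frac2t\Big(\frac{\beta s}{(\sigma^2+\beta)(s+t)}-\frac1{1+t}\Big).
$$

The right side is positive exactly when $\sigma^2<r^2s(s-1)(t/(s+t))^3$. By (1), this holds for all $t\ge\bar\gamma-1$. Thus $R_k'>0$ on $[0,\infty)$.

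**The minimizer is exactly zero:** With probability tending to one, all $k$ training Gram matrices are at least $cnI$, and $\|X\|^2+\|y\|^2\le Cn$. On this event, $\mathrm{CV}_k$ extends to a uniformly bounded holomorphic function of $a$ on a fixed half-plane $\operatorname{Re}a>-c'$.

Apply Vitali's theorem along almost surely convergent subsequences. It shows that the functions and their derivatives converge uniformly on $[0,1]$, in probability. The functions also converge uniformly on $[1,\infty]$, because they are uniformly Lipschitz in $1/a$ there. So, with probability tending to one, $\mathrm{CV}_k$ is strictly increasing on $[0,1]$ and exceeds its value at zero on $[1,\infty]$. Hence $\mathbb P(\hat\lambda=0)\to1$.

**The error after refitting:** If $\gamma<1$, then (W1) gives $\mathcal E(0)\overset d=\sigma^2(1+\chi^2_d/\chi^2_{n-d+1})$, which tends to $\sigma^2/(1-\gamma)$. If $\gamma>1$, apply (14) to the full sample, with $a=0$ and $\gamma$ in place of $\bar\gamma$. The limit is at least $\sigma^2\gamma/(\gamma-1)$.

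If $\gamma=1$, then $\|\hat\theta_0\|\ge\sigma\|X^+\varepsilon\|-r$. Since $\Sigma\preceq sI$, the variable $\|X^+\varepsilon\|^2$ stochastically dominates $s^{-1}\chi^2_m/\chi^2_{|j|+1}$. This tends to infinity in probability. ∎

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 1955.

L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 2016.

L. H. Dicker and M. A. Erdogdu. Maximum likelihood for variance estimation in high-dimensional linear models. *AISTATS*, 2016.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46, 2018.

R. Dwivedi, C. Singh, B. Yu, and M. Wainwright. Revisiting minimum description length complexity in overparameterized models. *Journal of Machine Learning Research*, 24, 2023. arXiv:2006.10189.

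A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9, 1988.

B. Efron. Selection criteria for scatterplot smoothers. *Annals of Statistics*, 29, 2001.

G. H. Golub, M. Heath, and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21, 1979.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50, 2022.

D. Kobak, J. Lomond, and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research*, 21, 2020.

S. Liu and E. Dobriban. Ridge regression: Structure, cross-validation, and sketching. *ICLR*, 2020.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

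R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

P. Nakkiran, P. Venkat, S. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

P. Patil, Y. Wei, A. Rinaldo, and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.

W. Stephenson, Z. Frangella, M. Udell, and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.

S. J. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 7, 1991.

S. Y. Tew, M. Boley, and D. F. Schmidt. Bayes beats cross validation: Fast and accurate ridge regression via expectation maximization. arXiv:2310.18860, 2023.

G. Wahba. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Annals of Statistics*, 13, 1985.

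G. Wahba and Y. Wang. Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statistics & Probability Letters*, 25, 1995.

F. Wei. Upper bound for intermediate singular values of random matrices. arXiv:1606.03931, 2016.

D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

Y. Zhu and Y. Lu. High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations. arXiv:2607.09547, 2026.
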